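# How Rough Is the Peer Loss Gap? A Tight Logarithmic Law for Scoring Federated Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang et al. (2025) reward federated agents for rebalancing their labels, using an upper bound on the generalization loss gap between two agents' local models. We determine how far such a bound can be improved. We consider nonnegative, convex, $L$-smooth class losses with initial loss at most $B$, local training by $E$ full-gradient steps of size at most $1/L$, and label shares within a fixed factor of the reference shares. For two agents at relative distance $\rho$, placed at a uniformly random point of a rebalancing path, the worst-case expected gap is
$$\Theta\big(B\min\{\rho\sqrt E,\ 1/\log(1/\rho)\}\big).$$
The gap thus vanishes with $\rho$ uniformly in the dimension and the training length, but only logarithmically. The upper bound holds for any number of classes and uses the Hilbert transform. The lower bound is a two-class instance whose validation loss oscillates along the path. We also find the tight gap for a fixed pair of agents in the two-class case. As a consequence, learning how the score depends on effort to mean error $\gamma$ can require $\exp(\Omega(B/\gamma))$ score evaluations when training is long. Averaging the score over local checkpoints reduces this to $O(B/\gamma)$.

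## 1 Introduction

An agent in federated learning (FL) can spend effort to bring its label distribution closer to a reference distribution. The learner sees the resulting model but not the effort. Pang et al. (2025, Theorem 3) connect the two through an inequality
$$F_c(\mathbf w^k)-F_c(\mathbf w^{k'})\le \Phi\delta_k^2+\Phi\delta_{k'}^2+\Upsilon. \tag{1}$$
Here $F_c$ is the reference loss and $\delta_k$ is the Wasserstein (total variation) distance from agent $k$'s labels to the reference. They define payments through the right side of (1), which is a smooth function of effort.

The left side is what the learner can measure, and (1) leaves its behavior open. The offset $\Upsilon$ remains when the two agents have identical data, and it is not uniform in the strong convexity parameter. Standard stability arguments give a bound that vanishes with the distance $\rho$ between the agents. That bound is proportional to $\rho E$, so it is uninformative after $1/\rho$ local steps. This leads to our question: *how different can the validation losses of two agents be when their efforts are almost the same?*

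We answer it for gradient descent on nonnegative smooth convex class losses, when label shares stay within a fixed factor of the reference. Upper bounds hold for any number of classes, and lower bounds use two.

- **Fixed pairs.** We find the tight gap for every $E$ (Theorem 2). For long training it is of order $B\sqrt\rho$ at the reference distribution and of order $B$ at constant skew. This determines the best trade-off between $\Phi$ and $\Upsilon$ in our setting.
- **Typical pairs.** Our main result is that the worst-case gap, averaged along a rebalancing path, has order $B\min\{\rho\sqrt E,1/\log(1/\rho)\}$ (Theorems 3–5). In particular, no bound $O(B\rho^\alpha)$ with $\alpha>0$ holds uniformly in $E$, even on average.
- **Payments.** We derive tight bounds on an agent's gain from shirking and on the learner's cost of calibrating the score (Corollaries 6 and 7). Both improve when the learner scores all local checkpoints (Proposition 8).

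## 2 Related Work

**Incentives under heterogeneity** Blum et al. (2021) and Karimireddy et al. (2022) study how much data strategic agents contribute. Procaccia et al. (2025) and Alkarmi et al. (2026) examine the role of heterogeneous distributions. The closest work is Pang et al. (2025), from which we take rebalancing effort and the one-round peer gap. Their divergence analysis builds on the label-distance bound of Zhao et al. (2018). Their equilibrium theorem concerns payments defined by the right side of (1), whereas we study the measured gap.

**Stability of gradient descent** Hardt et al. (2016) control perturbations through nonexpansiveness of the gradient step. Lei and Ying (2020) and Nikolakakis et al. (2023) remove Lipschitz assumptions by bounding gradients by loss values. In our setting these ideas give a gap of $O(B\rho E)$. We use them, together with a discrete form of the standard comparison of gradient flows through function values (Ambrosio et al., 2008). We know of no earlier logarithmic upper or lower bound for this problem.

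**Data mixing** Ye et al. (2025) fit validation loss as a function of mixture weights from pilot runs. Das et al. (2026) study the role of the training horizon in tuning those weights. Medvedev et al. (2025) show that a mismatched mixture can help for statistical reasons. Engstrom et al. (2025) observe empirically that deep learning can depend non-smoothly on its configuration. We quantify how much roughness convexity allows.

**Worst-case constructions** Prescribing iterates and then interpolating a convex function is the method of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). We apply it to a continuum of trajectories, using the extension theorem of Azagra et al. (2018).

## 3 Problem Formulation

### 3.1 Preliminaries

**The local training model** There are $I$ classes with population losses $f_1,\dots,f_I:\mathbb R^d\to\mathbb R$. For a label distribution $p$, let $F_p=\sum_i p_if_i$. The reference distribution $c$ has positive entries. From a common initial model $w_0$, an agent with distribution $p$ runs
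$$w_{t+1}(p)=w_t(p)-\eta\nabla F_p(w_t(p)),\qquad 0\le t<E.$$
This is the population update used in the proofs of Pang et al., with a constant step size.

**Assumption 1** (Convex and smooth classes). Each $f_i$ is convex with $L$-Lipschitz gradient, and $0<\eta\le1/L$.

**Assumption 2** (Bounded initial loss). Each $f_i$ is nonnegative, and $F_c(w_0)\le B$.

An *instance* is a collection of data satisfying both assumptions. For softmax regression started at zero, one can take $B=\log I$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Measuring heterogeneity** Define
$$\operatorname{dist}(p,q)=\max_i\frac{|p_i-q_i|}{c_i},\qquad \mathcal P=\{p:\operatorname{dist}(p,c)\le3/4\}.$$
For uniform $c$, this distance lies between $2$ and $I$ times the total variation distance. We restrict agents to $\mathcal P$. Remark 3 shows why a restriction is needed.

### 3.2 Game-theoretic Formulation

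**Definition 1** (Score). The score of $p$ is $S(p)=F_c(w_E(p))$, with lower scores being better. The peer gap between $p$ and $q$ is $S(p)-S(q)$.

**Definition 2** (Rebalancing path). A rebalancing path is $p_\theta=c+\theta\xi$, where $\sum_i\xi_i=0$ and $\max_i|\xi_i|/c_i=1$. We abbreviate $F_{p_\theta}$ to $F_\theta$ and $S(p_\theta)$ to $S(\theta)$.

An agent who adds data with the reference proportions moves along such a path toward $\theta=0$. Also, $\operatorname{dist}(p_\theta,p_{\theta'})=|\theta-\theta'|$. A *binary* instance has $c=(\frac12,\frac12)$ and $p_\theta=(\frac{1+\theta}2,\frac{1-\theta}2)$. Its non-iid degree in (1) is $\delta=|\theta|/2$.

**Problem 1** (*Fixed pair*). Given $p,q\in\mathcal P$, how large can $|S(p)-S(q)|$ be?

**Problem 2** (*Typical pair*). Given $0<\rho\le1/4$, how large can
$$\operatorname{Gap}(\rho)=\mathbb E_\theta|S(\theta+\rho)-S(\theta)|$$
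be? Throughout, $\mathbb E_\theta$ averages over $\theta$ uniform on $[0,1/2]$, drawn after the instance is fixed.

## 4 Preparation: Sensitivity of Local Training

All omitted proofs are in Appendix A.

### 4.1 Divergence Along a Rebalancing Path

**Lemma 1** (Divergence). *Let $p,q\in\mathcal P$, $\rho=\operatorname{dist}(p,q)$ and $m=\min\{1,\rho E\}$. In every instance,*
$$\|w_E(p)-w_E(q)\|^2\le80\,\eta BE\rho m.$$
*Along every rebalancing path, $w_E(p_\theta)$ is Lipschitz on $[-3/4,3/4]$ and*
$$\int_{-3/4}^{3/4}\|\partial_\theta w_E(p_\theta)\|^2\,d\theta\le80\,\eta BE.$$

The first bound allows a squared derivative of order $\eta BE^2$ at a single point. The second saves a factor of $E$ on average.

### 4.2 The Gap Between Two Fixed Peers

**Theorem 2** (Fixed pair). *With the notation of Lemma 1, every instance satisfies*
$$|S(p)-S(q)|\lesssim B\big(\sqrt{\rho m}+\operatorname{dist}(p,c)\,m\big).$$
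*Conversely, let $E\ge1$, $0\le\theta<\theta'\le3/4$ and $\rho=\theta'-\theta$. Some binary instance in dimension two has $S(\theta')-S(\theta)\gtrsim B(\sqrt{\rho m}+\theta m)$.*

**Remark 1** (Best constants in (1)). Consider binary instances, agents in $\mathcal P$, and $\Upsilon>0$ below a small constant times $B$. The smallest $\Phi$ for which (1) always holds is
$$\Phi\asymp\min\{B^2E/\Upsilon,\ B^4/\Upsilon^3\}.$$
Indeed, by Theorem 2 the worst gap to a balanced peer has order $B\min\{\delta\sqrt E,\sqrt\delta\}$. The triangle inequality and Young's inequality give sufficiency. For necessity, take $\delta$ to be a large constant times $\max\{\Upsilon/(B\sqrt E),\Upsilon^2/B^2\}$. The gap can then reach $2\Upsilon$, which forces $\Phi\ge\Upsilon/\delta^2$.

## 5 Characterization of the Typical Gap

Write
$$\Gamma(\rho,E)=\min\{\rho\sqrt E,\ 1/\log(1/\rho)\}.$$

### 5.1 A Logarithmic Upper Bound

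By Theorem 2, long training allows a gap of order $B$ between arbitrarily close agents. The next theorem shows that one instance cannot do this on much of a path.

**Theorem 3** (Logarithmic modulus). *For every instance, rebalancing path and $E\ge1$, there is a function $A\ge0$ with $\int_{-1/2}^{1/2}A\lesssim B$ such that*
$$|S(q)-S(p_\theta)|\le\frac{A(\theta)}{\log(1/\rho)}$$
*whenever $|\theta|\le1/2$, $0<\rho\le1/4$ and $\operatorname{dist}(p_\theta,q)\le\rho$. The peer $q$ need not lie on the path.*

The proof compares agent $\theta$'s model with the tangent planes at the models of all other agents $\tau$. A local jump in the score forces a Bregman divergence proportional to $|\tau-\theta|$ at about $\log(1/\rho)$ scales. The total divergence over all scales is $O(B)$ on average, by Lemma 1 and the boundedness of the Hilbert transform.

### 5.2 A Matching Construction

**Theorem 4** (Oscillating scores). *Let $E\ge145$ and $0<\rho\le1/4$. There are a number $a\gtrsim\Gamma(\rho,E)$ and a quadratic polynomial $P$ with the following property. For every $\psi\in C^2(\mathbb R)$ with $|\psi|,|\dot\psi|,|\ddot\psi|\le1$, some binary instance of dimension $O(\log(1/\rho))$, with $\eta=1/L$, has*
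$$S(\theta)=B\Big[P(\theta)+a\big(\theta\,\dot\psi(\theta/\rho)-2\rho\,\psi(\theta/\rho)\big)\Big],\qquad|\theta|\le1.$$

The construction encodes $\theta$ on $K$ circles with dyadic frequencies, as in a classical lacunary curve. Each circle expands slowly and then contracts shortly before training ends. Its contraction supplies the convexity needed at one scale. The circles share the initial loss equally, which allows amplitude of order $1/K$.

**Theorem 5** (Main result). *For all $E\ge1$ and $0<\rho\le1/4$,*
$$\boxed{\ \sup\operatorname{Gap}(\rho)\asymp B\min\Big\{\rho\sqrt E,\ \frac1{\log(1/\rho)}\Big\}\ }$$
*where the supremum is over all instances and rebalancing paths. Binary instances attain this order. The upper bound also holds for $\mathbb E_\theta\max_{|\theta'-\theta|\le\rho}|S(\theta')-S(\theta)|$.*

**Remark 2** (The role of stopping). Suppose agents return exact minimizers $w^*(\theta)$, and write $F_\theta=F_c-\theta Z$. Adding the optimality inequalities at $0\le\theta<\theta'$ shows that $Z(w^*(\theta))$ is nondecreasing. The inequality at $\theta$ then shows that the score is nondecreasing. This classical argument gives an average gap of $O(B\rho)$. The logarithm therefore comes from stopping after finitely many steps.

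**Remark 3** (Scope). The gap can be unbounded in $E$ when a class is missing. Take $\eta=1$, $w_0=0$, $f_1=\frac12(w/\sqrt E-1)^2$ and $f_2=\frac12w^2$. Then $S(0)\le1/4$ and $S(1)\ge E/16$.

Our gap lower bounds persist for strongly convex losses if the parameter $\mu$ may depend on $E$ and $\rho$. Replace $f_i$ by $(1-\mu/L)f_i+\frac\mu2\|w-w_0\|^2$ and use continuity as $\mu\to0$. We do not claim them at a fixed condition number.

## 6 Consequences for Payments

Suppose the learner pays a constant plus $Q$ times the peer's score minus the agent's score, where $Q>0$. An agent asked to rebalance to $\theta$ may instead stop at $\theta+\rho$, which takes less effort.

**Corollary 6** (Gain from shirking). *Let $E$ and $1/\rho$ exceed a suitable absolute constant. Suppose the target is uniform on $[0,1/2]$ and the agent stops early whenever this raises its payment. The worst-case expected increase in payment is $\asymp QB\,\Gamma(\rho,E)$.*

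To choose $Q$, a learner might first estimate the score curve from pilot runs.

**Corollary 7** (Calibration). *Let $E\ge145$ and $n\ge2$. A possibly randomized learner observes only the exact values of $S$ at $n$ adaptively chosen points and outputs a function $\hat S$. Over binary instances, the minimax expected value of $\mathbb E_\theta|\hat S(\theta)-S(\theta)|$ is*
$$\asymp B\min\{\sqrt E/n,\ 1/\log n\}.$$

For small $\gamma/B$, error $\gamma$ uniformly in $E$ thus takes $\exp(\Theta(B/\gamma))$ evaluations. A learner who can evaluate the local checkpoints has a more regular score available.

**Proposition 8** (Checkpoint scoring). *In every instance and along every rebalancing path,*
$$\bar S(\theta)=\frac1E\sum_{t=0}^{E-1}F_c(w_t(p_\theta))$$
*has total variation $O(B)$ on $[-3/4,3/4]$. Its average gap is $O(B\rho)$, and $n$ evaluations estimate it to mean error $O(B/n)$.*

## 7 Conclusion

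For gradient descent on nonnegative smooth convex class losses, with label shares within a fixed factor of the reference, we determined the worst-case average peer gap at every training length and every distance $\rho\le1/4$. For long training it decays as $1/\log(1/\rho)$. The measured gap can therefore behave very differently from a smooth function of effort, while checkpoint averaging restores a linear bound. Our examples are worst-case constructions with unoptimized constants. We have not treated stochastic gradients or tested how often the effect occurs on real data.

# Appendix

## A Omitted Proofs

### A.1 Notation and Standard Facts

Replacing $f_i$ by $f_i(w_0+\sqrt{\eta B}\,\cdot)/B$ lets us assume $\eta=L=B=1$ and $w_0=0$. Put $J=[-3/4,3/4]$. On a path, $F_\theta=F_c-\theta Z$ with $Z=-\sum_i\xi_if_i$.

A convex 1-smooth function $f$ satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2. \tag{2}$$
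Its gradient step is nonexpansive and decreases $f$ by at least $\frac12\|\nabla f\|^2$. Gradient norms are therefore nonincreasing along a trajectory, and $\|\nabla f\|^2\le2f$ when $f\ge0$.

For $p\in\mathcal P$ we have $F_c/4\le F_p\le2F_c$. Hence all iterates lie in the convex set $\Omega=\{F_c\le8\}$, and
$$\|\nabla F_p(w_t(p))\|\le2/\sqrt{t+1}. \tag{3}$$
If $R=\sum_i\alpha_if_i$ with $|\alpha_i|\le rc_i$, then on $\Omega$,
$$|R|\le8r,\qquad\|\nabla R\|\le r\sum_ic_i\sqrt{2f_i}\le4r. \tag{4}$$

**Fact A** (Stein, 1970, Chapters I–II). The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$. So are the truncated Hilbert transforms $u\mapsto\int_{|\theta-\tau|>\varepsilon}u(\theta)/(\theta-\tau)\,d\theta$, uniformly in $\varepsilon$. Applied coordinatewise, the latter bound holds for vector-valued $u$ with the same constant.

**Fact B** (Azagra et al., 2018, Theorem 2.4). Take any family of triples $(x,\phi,g)$, each consisting of a point, a value and a gradient. Suppose every ordered pair has nonnegative *slack*
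$$\phi'-\phi-\langle g,x'-x\rangle-\tfrac12\|g'-g\|^2.$$
Then the convex envelope of $w\mapsto\inf\{\phi+\langle g,w-x\rangle+\frac12\|w-x\|^2\}$, with the infimum over the family, is 1-smooth and has the prescribed values and gradients.

This interpolant is at least $\inf(\phi-\frac12\|g\|^2)$. If all prescribed values and gradients are $O(1)$, adding an absolute constant makes it nonnegative. If the initial point is among the prescribed points, the initial loss is then $O(1)$. Rescaling gives an instance and changes gaps by an absolute factor.

### A.2 Proof of Lemma 1

Write $x_t=w_t(p)$, $y_t=w_t(q)$, $u_t=x_t-y_t$ and $R=F_p-F_q$. Nonexpansiveness and (4) give $\|u_{t+1}\|\le\|u_t\|+4\rho$, so
$$\|u_E\|\le4\rho E. \tag{5}$$

Let $G=\nabla F_p(x_t)-\nabla F_q(y_t)$. Add (2) for $F_p$ based at $x_t$ and for $F_q$ based at $y_t$:
$$-\langle G,u_t\rangle\le R(y_t)-R(x_t)-\tfrac12\|G-\nabla R(y_t)\|^2-\tfrac12\|G-\nabla R(x_t)\|^2.$$
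Expand $\|u_{t+1}\|^2=\|u_t-G\|^2$ and use $\frac12\|G\|^2\le\|G-v\|^2+\|v\|^2$ for both $v=\nabla R(x_t)$ and $v=\nabla R(y_t)$. Summing over $t$ yields
$$\|u_E\|^2\le2\sum_{t<E}\big(R(y_t)-R(x_t)\big)+32E\rho^2. \tag{6}$$
Since $\rho\le3/2$, this is at most $80E\rho$. Together with (5), it proves the first claim.

On a path, define
$$M(\theta)=16\theta+\frac1E\sum_{t<E}Z(w_t(p_\theta)).$$
For $p=p_\theta$ and $q=p_{\theta'}$ we have $R=(\theta'-\theta)Z$, so (6) becomes
$$\|w_E(p_{\theta'})-w_E(p_\theta)\|^2\le2E(\theta'-\theta)\big(M(\theta')-M(\theta)\big).$$
Thus $M$ is nondecreasing, and $|M|\le20$ on $J$ by (4). Both $M$ and $w_E$ are Lipschitz by (5). Hence $\|\partial_\theta w_E\|^2\le2E\dot M$ almost everywhere, and integration proves the second claim. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $x=w_E(p)$ and $y=w_E(q)$. Convexity and (3) bound both $F_p(x)-F_p(y)$ and $F_q(y)-F_q(x)$ by $2\|x-y\|/\sqrt E$. Using (4), Lemma 1 and $\rho\lesssim m$, we get
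$$|F_p(y)-F_p(x)|\le2\|x-y\|/\sqrt E+16\rho\lesssim\sqrt{\rho m}. \tag{7}$$
By (4) and (5), the function $F_c-F_p$ changes by at most $16\operatorname{dist}(p,c)\,m$ between $x$ and $y$. Adding the two bounds proves the claim.

**Lower bound.** Set $\kappa=E^{-1/2}$ and $\lambda=\sqrt{m/(\rho E)}\le1$. Consider the convex 1-smooth functions
$$H(s,z)=-\kappa s+\tfrac14\big(s+z-\kappa(E-1)\big)_+^2,\qquad f_\pm=H+(\theta\mp1)\lambda z.$$
The two agents train on $H-\epsilon z$, with $\epsilon=0$ and $\epsilon=\lambda\rho$ respectively.

The quantity $n_t=s_t+z_t-\kappa(E-1)$ obeys $n_{t+1}=\min\{n_t,0\}+\kappa+\epsilon$. Thus $n_{E-1}\ge0$ and $n_E=\kappa+\epsilon$. Also $s_t=\kappa t-N_t$ and $z_t=\epsilon t-N_t$, where $N_t=\frac12\sum_{j<t}(n_j)_+$ is nondecreasing. The value of $n_E$ gives $N_E=\epsilon(E-1)/2$. Since $F_c=H+\theta\lambda z$, taking $\epsilon=\lambda\rho$ gives
$$S(\theta')-S(\theta)=\frac{\kappa\epsilon E}2+\frac{\epsilon^2}4+\frac{\theta\lambda\epsilon(E+1)}2\ge\frac{\sqrt{\rho m}+\theta m}2.$$
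On both trajectories, $|\kappa s_t|\le1$, $|\lambda z_t|\le1$ and $(n_t)_+\le2$. The visited values and gradients of $f_\pm$ are therefore $O(1)$. They have nonnegative slack by (2), so Fact B turns them into an instance. ∎

### A.4 Proof of Theorem 3

For $\tau\in J$, write $w(\tau)=w_E(p_\tau)$, $g(\tau)=\nabla F_\tau(w(\tau))$ and $z(\tau)=Z(w(\tau))$. These functions are Lipschitz. Define
$$D_\tau(x)=F_\tau(x)-F_\tau(w(\tau))-\langle g(\tau),x-w(\tau)\rangle\ge0,\qquad A_0(\theta)=\int_J\frac{D_\tau(w(\theta))}{(\theta-\tau)^2}\,d\tau.$$

**Step 1: $\int_JA_0\lesssim1$.** Symmetrizing in $\theta$ and $\tau$ gives
$$2\int_JA_0=\iint_{J^2}\frac{z(\theta)-z(\tau)}{\theta-\tau}+\iint_{J^2}\frac{\langle g(\theta)-g(\tau),w(\theta)-w(\tau)\rangle}{(\theta-\tau)^2}. \tag{8}$$
Both integrands are bounded. For fixed $r>0$, the integral of $z(\tau+r)-z(\tau)$ over $\{\tau:\tau,\tau+r\in J\}$ telescopes and is at most $16r$. So the first term is at most $48$.

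The second term is the limit as $\varepsilon\to0$ of $2\int_J\langle g,N_\varepsilon\rangle$, where
$$N_\varepsilon(\tau)=\int_{\theta\in J,\ |\theta-\tau|>\varepsilon}\frac{w(\tau)-w(\theta)}{(\theta-\tau)^2}\,d\theta.$$
Its integrand equals
$$\frac{\partial}{\partial\theta}\,\frac{w(\theta)-w(\tau)}{\theta-\tau}-\frac{\dot w(\theta)}{\theta-\tau}.$$
Thus $N_\varepsilon$ consists of at most four boundary terms and a truncated Hilbert transform of $\dot w\mathbf 1_J$. Each boundary term is a difference quotient of $w$ at $\tau$, so it is bounded by the uncentered maximal function of $\|\dot w\|\mathbf 1_J$.

Fact A and Lemma 1 give $\|N_\varepsilon\|_{L^2}\lesssim\sqrt E$. By (3), $\|g\|_{L^2}\lesssim1/\sqrt E$. Cauchy–Schwarz now bounds the second term of (8) by a constant.

**Step 2: a local jump is visible at every larger scale.** Let $x=w(\theta)$ and $y=w_E(q)$, noting that $q\in\mathcal P$. For every $\tau\in J$,
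$$0\le D_\tau(y)=D_\tau(x)+F_\theta(y)-F_\theta(x)-\langle g(\tau),y-x\rangle-(\tau-\theta)\big(Z(y)-Z(x)\big).$$
By (3), (7) and Lemma 1, there is an absolute $C$ with
$$(\tau-\theta)\big(Z(y)-Z(x)\big)\le D_\tau(x)+C\sqrt\rho.$$
Take $\tau=\theta\pm r$, with the sign of $Z(y)-Z(x)$. Divide by $r^2$ and integrate over $r\in[\sqrt\rho/4,1/4]$:
$$\tfrac12\log(1/\rho)\,|Z(y)-Z(x)|\le A_0(\theta)+4C.$$
Finally,
$$S(q)-S(p_\theta)=F_\theta(y)-F_\theta(x)+\theta\big(Z(y)-Z(x)\big).$$
By (7) and $\sqrt\rho\log(1/\rho)\lesssim1$, the theorem holds with $A$ a constant multiple of $1+A_0$. ∎

### A.5 Proof of Theorem 4

We prescribe every agent's trajectory and verify the hypothesis of Fact B.

**Step 1: parameters.** Let $K\ge1$ be the largest integer with
$$2^{K+1}\rho\le1,\qquad36\cdot4^K/K^2\le E-1. \tag{9}$$
The value $K=1$ is feasible. Set
$$\ell_k=2^{k-K-1}\ \ (0\le k\le K),\qquad a_0=\frac1{60K},\qquad\nu=\frac\rho{\ell_0}\le1,\qquad a=\nu a_0=\frac{\rho2^K}{30K}.$$
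One condition in (9) fails at $K+1$. If the first fails, then $a>1/(120K)\gtrsim1/\log(1/\rho)$. If the second fails, then $a>\rho\sqrt{E-1}/360$. In either case $a\gtrsim\Gamma(\rho,E)$.

Choose $h$ to be the integer power of two with $T=(E-1)h\in[2,4)$. Since $K^2\le\frac98\,2^K$,
$$h\le\frac{K^2}{9\cdot4^K}\le\frac{\ell_0}4. \tag{10}$$
Index steps $1,\dots,E$ by the times $\mathbb T=\{-T,-T+h,\dots,0\}$. Every $-\ell_k$ belongs to $\mathbb T$.

**Step 2: blocks.** A *block* consists of a vector velocity $U(t,\theta)$ and a scalar $V(t,\theta)$ on $\mathbb T\times\mathbb R$. Its position is defined by $X(-T,\theta)=0$ and $X(t+h,\theta)=X(t,\theta)+hU(t,\theta)$.

For two arguments $(t,\theta)$ and $(t',\theta')$, a prime denotes evaluation at the second, and $\Delta=\theta'-\theta$. The *excess* of the pair is
$$\mathcal E=V'-V+\langle U,X'-X\rangle-h\|U'-U\|^2.$$
Excesses add when we concatenate velocities and add the scalars.

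A *switching block* has a switching time $t_*\in\mathbb T$, velocity $U^-(\theta)$ for $t<t_*$, and velocity $U^+(\theta)$ for $t\ge t_*$. Its scalar is
$$V=-(t-t_*)\|U\|^2+2h\,\mathbf 1[t\ge t_*].$$
Whenever $X(t_*,\theta)=X(t_*,\theta')$, substitution gives
$$\mathcal E=(t'-t_*)\langle U-U',U'\rangle+2h\big(\mathbf 1[t'\ge t_*]-\mathbf 1[t\ge t_*]\big)-h\|U-U'\|^2. \tag{11}$$
Suppose in addition that the pair straddles $t_*$, with earlier and later velocities satisfying
$$\|U^--U^+\|^2\le2\le\langle U^--U^+,U^+\rangle. \tag{12}$$
Then
$$\mathcal E\ge2(t'-t_*)\ \text{ if }t<t_*\le t',\qquad\mathcal E\ge0\ \text{ if }t'<t_*\le t. \tag{13}$$
The first case is immediate. In the second, $t_*-t'\ge h$, so (11) is at least $h(\langle U^--U^+,U^+\rangle-2)$.

**Step 3: one circle.** Let $\ell\in\{\ell_0,\dots,\ell_K\}$, and let $e(\theta)$ be a $1/\ell$-Lipschitz unit vector in $\mathbb R^2$. Define the switching block $\operatorname{Rot}(\ell,e)$ by
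$$t_*=-\ell,\qquad U^-=(4,\ \ell e),\qquad U^+=(3,\ (\ell-1)e).$$
We claim that
$$\mathcal E\ge-3\Delta^2+\mathbf 1[t'\ge-\ell/2]\,\frac\ell8\|e-e'\|^2. \tag{14}$$

The planar part of $X$ is $r(t)e(\theta)$, where $r(t)=\ell(t+T)-(t+\ell)_+$. Write $\dot r\in\{\ell,\ell-1\}$ for its right derivative and $\tilde r=r/2+h\dot r$. The scalar $V$ does not depend on $\theta$. Using $\langle e,e'\rangle=1-\frac12\|e-e'\|^2$, we obtain
$$\mathcal E=\mathcal E_0-\dot r(t)\,\tilde r(t')\,\|e-e'\|^2,$$
where $\mathcal E_0$ is the excess at the same two times with $\theta'=\theta$.

For $\theta'=\theta$, the two outer quantities in (12) are $2$ and $2+\ell$. So $\mathcal E_0$ satisfies (13), and it vanishes for times on the same side of the switch. From $2\le T<4$ and $h\le\ell/4$, we have $0\le\tilde r\le3\ell$ everywhere and $\tilde r(t')\ge\ell/4$ for $t'\ge-\ell$. There are two cases.

- If $t<-\ell$, the second term is at least $-3\ell^2\|e-e'\|^2\ge-3\Delta^2$. When $t'\ge-\ell/2$, (13) also gives $\mathcal E_0\ge\ell\ge\frac\ell8\|e-e'\|^2$.
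- If $t\ge-\ell$, then $-\dot r(t)\ge1/2$. The second term is nonnegative, and it is at least $\frac\ell8\|e-e'\|^2$ when $t'\ge-\ell$.

This proves (14).

**Step 4: convexity at all scales.** For $1\le k\le K$, take $\operatorname{Rot}(\ell_k,e_k)$ with $e_k=(\cos(\theta/\ell_k),\sin(\theta/\ell_k))$. Scale its velocity by $K^{-1/2}$ and its scalar by $1/K$. Put $\omega=\min\{|\Delta|,\Delta^2/\ell_0\}$. These $K$ blocks have total excess at least
$$-4\Delta^2+\mathbf 1[t'\ge-\ell_0]\,3a_0\omega. \tag{15}$$

To see this, first let $t'\ge-\ell_0$ and $|\Delta|\le1/2$. Choose the least $k\ge1$ with $\ell_k\ge|\Delta|$. Then $t'\ge-\ell_k/2$ and $\ell_k\le2\max\{|\Delta|,\ell_0\}$. Also $\|e_k-e_k'\|^2\ge0.9\,\Delta^2/\ell_k^2$. The positive term in (14) therefore contributes at least $\omega/(20K)=3a_0\omega$. In the remaining cases the bound $-3\Delta^2$ suffices, since $3a_0\omega\le\Delta^2$ for $|\Delta|>1/2$.

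**Step 5: writing the oscillation.** Define the $1/\ell_0$-Lipschitz unit vector
$$e_0(\theta)=\Big(\tfrac12\dot\psi(\theta/\ell_0),\ \sqrt{1-\tfrac14\dot\psi(\theta/\ell_0)^2}\Big).$$
Add $\operatorname{Rot}(\ell_0,e_0)$ and a second block with $U=\ell_0e_0$ and $V=-\ell_0^2t$. The second block has excess
$$-\ell_0^2\big((t'+T)/2+h\big)\|e_0-e_0'\|^2\ge-3\Delta^2.$$
The two blocks together contribute at least $-6\Delta^2$.

Their planar positions differ by $(t+\ell_0)_+e_0$. Therefore
$$z(t,\theta):=\frac{a_0}{\ell_0}(t+\ell_0)_+\,\dot\psi(\theta/\ell_0)=\langle b,X(t,\theta)\rangle$$
for a fixed vector $b$ whose two nonzero entries are $\pm2a_0/\ell_0$. By (10), $h\|b\|^2\le1$.

**Step 6: a compensating coordinate.** Add a one-dimensional switching block with
$$t_*=-\ell_0,\qquad U^-=4,\qquad U^+=s(\theta):=\sqrt{9+2a_0\psi(\theta/\ell_0)}\in[2.99,3.01].$$
Its position at $t_*$ does not depend on $\theta$, and (12) holds. We claim that its excess satisfies
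$$\mathcal E+\Delta z'\ge-\mathbf 1[t'\ge-\ell_0]\,3a_0\omega. \tag{16}$$

If $t'<-\ell_0$, then $z'=0$, and $\mathcal E\ge0$ by (11) and (13). Otherwise put $j=t'+\ell_0\in[0,\ell_0]$.

If $t<-\ell_0$, the left side of (16) is at least $j(2-a_0|\Delta|/\ell_0)$. This is nonnegative for $|\Delta|\le\ell_0$ and at least $-a_0\omega$ otherwise.

If $t\ge-\ell_0$, put $u=\theta/\ell_0$. By (11), the left side equals
$$ja_0\big[\psi(u)-\psi(u')-(u-u')\dot\psi(u')\big]-(j/2+h)(s-s')^2.$$
The bracket has absolute value at most $2\omega/\ell_0$. Also $|s-s'|\le a_0\min\{1,|u-u'|\}$, so $(s-s')^2\le a_0^2\omega/\ell_0$. Since $j/2+h\le\ell_0$, (16) follows.

From now on, $X,U,V$ refer to all blocks combined. Adding (15), Step 5 and (16) gives
$$\mathcal E+\Delta z'\ge-10\Delta^2. \tag{17}$$
Replace $(X,U,z,V)(t,\theta)$ by $(\nu X,\nu U,\nu z,\nu^2V)(t,\theta/\nu)$. This preserves (17) and $z=\langle b,X\rangle$. All of $\|X\|,\|U\|,|V|,|z|$ are bounded by an absolute constant. At the final time,
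$$V(0,\theta)=V_0-2a\rho\,\psi(\theta/\rho),\qquad z(0,\theta)=a\,\dot\psi(\theta/\rho), \tag{18}$$
where $V_0$ depends on neither $\theta$ nor $\psi$.

**Step 7: the class losses.** Label the classes by $\sigma=\pm1$, with shares $(1+\sigma\theta)/2$ for $|\theta|\le1$. At step $n\ge1$, corresponding to $t=-T+(n-1)h$, prescribe
$$x=X/\sqrt h,\qquad\phi_\sigma=V+(\theta-\sigma)z,\qquad g_\sigma=\sqrt h\,\big(-U+(\theta-\sigma)b\big).$$
At step $0$, prescribe $x=0$, $\phi_\sigma=0$ and $g_\sigma=0$. For two positive steps,
$$\phi_\sigma'-\phi_\sigma-\langle g_\sigma,x'-x\rangle=V'-V+\langle U,X'-X\rangle+\Delta z',$$
and $\frac12\|g_\sigma'-g_\sigma\|^2\le h\|U'-U\|^2+\Delta^2$. By (17), the slack is at least $-11\Delta^2$. If exactly one step is zero, the slack is at least $-C_1$ for an absolute $C_1$, because $|\phi_\sigma|$, $\|g_\sigma\|$ and $|\langle g_\sigma,x\rangle|$ are bounded.

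To cover these deficits, append two coordinates
$$y=\Lambda(1-2^{-n})(1,\theta).$$
Add to the prescribed data the value and gradient of $\frac14\|y-\Lambda(1,\sigma)\|^2$. This increases each slack by $\frac18\|y-y'\|^2$. For two positive steps, taking the inner product of $y-y'$ with $(-\theta',1)$ shows that the increase is at least $\Lambda^2\Delta^2/64$. If exactly one step is zero, the increase is at least $\Lambda^2/32$. A large absolute $\Lambda$ thus makes all slacks nonnegative, and Fact B supplies both class losses.

At positive steps, the prescribed gradients average under $p_\theta$ to $-\sqrt h\,U$ in $x$. At step zero they average to $0$ in $x$. At every step they average to $\frac12(y-\Lambda(1,\theta))$ in $y$. By induction, gradient descent from the origin visits exactly the prescribed points.

Averaging the final values under $c$ gives $V(0,\theta)+\theta z(0,\theta)$ plus a quadratic in $\theta$ that does not depend on $\psi$. Equation (18) gives the stated formula. The normalization after Fact B changes $a$ by an absolute factor. The dimension is $3K+8$. ∎

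### A.6 Proof of Theorem 5

**Upper bound.** Theorem 3 gives the logarithmic term, including for the local maximum. By (4), $|\dot S|\le4\|\partial_\theta w_E\|$, so Lemma 1 gives $\int_J|\dot S|\lesssim\sqrt E$. Hence
$$\mathbb E_\theta\max_{|\theta'-\theta|\le\rho}|S(\theta')-S(\theta)|\le4\rho\int_J|\dot S|\lesssim\rho\sqrt E. \tag{19}$$

**Lower bound.** Let $W(\theta)=\theta\cos(\theta/\rho)-2\rho\sin(\theta/\rho)$. Then
$$W(\theta+\rho)-W(\theta)=-2\sin(\tfrac12)\,\theta\sin(\theta/\rho+\tfrac12)+O(\rho).$$
Its mean absolute value is bounded below by a positive constant for all $\rho\le\rho_*$, where $\rho_*$ is absolute. For such $\rho$ and $E\ge145$, apply Theorem 4 with $\psi=\sin$ and with $\psi=-\sin$. Since $|x+y|+|x-y|\ge2|y|$, one of the two instances has $\operatorname{Gap}(\rho)\gtrsim a$.

If $E<145$ or $\rho>\rho_*$, then $\Gamma(\rho,E)\lesssim\rho$. The losses $f_\pm=\frac12(w\mp1)^2$ give $S(\theta)=(1+\theta^2)/2$ and $\operatorname{Gap}(\rho)\ge\rho/4$. ∎

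### A.7 Proofs for Section 6

**Corollary 6.** The expected gain is
$$Q\,\mathbb E_\theta\big(S(\theta)-S(\theta+\rho)\big)_+=\frac Q2\Big(\operatorname{Gap}(\rho)-\mathbb E_\theta[S(\theta+\rho)-S(\theta)]\Big).$$
The last expectation telescopes and has absolute value at most $16\rho$. For sufficiently large $E$ and $1/\rho$, this is less than half the lower bound of Theorem 5. That theorem then gives both directions. ∎

**Corollary 7.** For the upper bound, evaluate $S$ on a grid of spacing $1/(2n)$ and predict the value at the nearest grid point. The last assertion of Theorem 5 bounds the error.

For the lower bound, fix a nonzero smooth bump $\psi_0$ supported in $(0,1)$, with $|\psi_0|,|\dot\psi_0|,|\ddot\psi_0|\le1$. Let $N=Cn$ for a large absolute integer $C$, and let $\rho=1/(4N)$. Apply Theorem 4 to
$$\psi=\sum_{j=N}^{2N-1}\epsilon_j\,\psi_0(\cdot-j)$$
with independent uniform signs $\epsilon_j$. On the cell $[j\rho,(j+1)\rho]\subset[1/4,1/2]$, the score is $P+a\epsilon_jW_j$ for a fixed function $W_j$ with
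$$\int|W_j|\ge\rho\big(\tfrac14\|\dot\psi_0\|_{L^1}-2\rho\big)\gtrsim\rho.$$
An evaluation reveals at most one sign. Conditional on the observations, at least $N/2$ signs remain uniform. Each contributes expected error at least $a\int|W_j|$. The total is $\gtrsim aN\rho\gtrsim\min\{\sqrt E/n,1/\log n\}$. ∎

**Proposition 8.** Put $V_t(\theta)=F_\theta(w_t(p_\theta))$. With $M$ from Appendix A.2,
$$\bar S(\theta)=\frac1E\sum_{t<E}V_t(\theta)+\theta\big(M(\theta)-16\theta\big).$$
By (3) and (4), $|\dot V_t|\le2\|\partial_\theta w_t\|/\sqrt{t+1}+8$. Lemma 1 with $t$ steps gives $\int_J|\dot V_t|\lesssim1$. The last term has variation $O(1)$ because $M$ is monotone and bounded by $20$. The first inequality in (19), applied to $\bar S$, gives the bounds on the average gap and on grid estimation. ∎
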